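# Worst-Case Limits of Quantum Natural Gradient Readout for Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms for Variational Bayes (VB) deliver the natural gradient as the amplitudes of a quantum state, whose $N$ coordinates are expensive to read out. We show that, in the worst case, this expense cannot be spread over iterations. For nonconvex objectives with $L$-Lipschitz gradient and initial gap $\Delta$, let $K=L\Delta/\epsilon^2$ lie between a large constant and $N/\log N$. With a sufficiently narrow isotropic Gaussian location family, reaching gradient norm $\epsilon$ takes $\Theta(NK)$ calls to a black box that prepares the state. The lower bound allows quantum memory, inverse calls and parameters in superposition. One measurement per iteration attains it. For classical query points and narrow compactly supported families, we prove an $\Omega(NK/b)$ bound for every device that returns $b$ qubits and $b$ exact linear measurements of local information. Finally, for Gaussian location families, we find the sharp threshold $1+\Theta(N^{-1/4})$ on the Fisher condition number beyond which the quantum Gauss-Southwell rule can diverge.

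## I. Introduction

Lopatnikova and Tran [1] propose to accelerate VB by preparing the natural gradient $g$ as a quantum state $|g\rangle$. They weigh three ways of using this state. The first is to read out all of it. The second is to read out one coordinate by a quantum Gauss-Southwell rule, whose convergence they leave open. The third is to keep the entire optimization on the quantum computer, which they set aside because the known constructions have exponential overhead.

We ask how much a better scheme of any of these kinds could save. Finding a stationary point takes $\Omega(K)$ queries even when each returns the whole gradient [2, 3], and one readout takes about $N$ state preparations [4]. This leaves open every total cost between $N+K$ and $NK$. The two bounds do not multiply automatically, because an optimizer need not learn any gradient accurately. In the hard instances of [2, 3], a long query that is weakly correlated with the current hidden direction already exposes the next one.

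We prove that the worst-case cost is $\Theta(NK)$, for nonconvex objectives, a narrow Gaussian location family and large $K\le N/\log N$ (Section III A). The Fisher matrix in this result is a multiple of the identity, so conditioning plays no part. For classical query points and narrow compactly supported families, no other short encoding of the gradient does much better (Section III B). For Gaussian location families, we also determine when the Gauss-Southwell rule converges (Section III C). Section IV constructs the hard posterior.

## II. Variational Bayes with Quantum Access to the Natural Gradient

### A. Variational Bayes with a Location Family

Let $U(\theta)$, $\theta\in\mathbb R^N$, be the negative logarithm of prior times likelihood. For a location family $q_\lambda(\theta)=q_0(\theta-\lambda)$, the negative evidence lower bound is, up to a constant,
$$f(\lambda)=\mathbb E\,U(\lambda+\xi),\qquad \xi\sim q_0 .$$
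The Fisher matrix $I_F$ does not depend on $\lambda$, and the natural gradient is $g=I_F^{-1}\nabla f$. We write $\bar g=g/\|g\|$.

Let $\mathcal P(L,\Delta)$ be the class of proper posteriors for which $\nabla U$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. An algorithm *succeeds* if, for every posterior in this class, it outputs a point with $\|\nabla f(\lambda)\|\le\epsilon$ with probability at least $2/3$. Throughout,
$$K=L\Delta/\epsilon^2,\qquad K_*=\min\{K,\ N/\log N\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### B. The Natural Gradient State

Let $|g\rangle=\sum_{i=1}^N\bar g_i|i\rangle$, and let $|0\rangle$ be one further basis state. A *state oracle* is a unitary with
$$O|\lambda\rangle|0\rangle=|\lambda\rangle|g(\lambda)\rangle ,\tag{1}$$
where $|g\rangle=|0\rangle$ if $g=0$. It is an error-free idealization of the linear systems subroutine of [1].

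The algorithm chooses any countable set of labels $\lambda$. It may call $O$, $O^\dagger$ and their controlled versions on any superposition, with arbitrary computation in between. It has no other access to the posterior and, as usual, must work for every unitary satisfying (1). We count calls in the worst case.

## III. Limits on Quantum Speedup of Variational Bayes

### A. Optimality of Single-Measurement Readout

**Theorem 1.** *Let $q_\lambda=\mathcal N(\lambda,\sigma^2I)$.*

*(a) If $N,K\ge C$ and $0<\sigma\le\epsilon/(L\sqrt N)$, every successful algorithm makes at least $cNK_*$ calls to the state oracle.*

*(b) For every $\sigma>0$, there is a successful algorithm that makes $\lceil18NK\rceil$ calls, with one measurement per iteration.*

The algorithm in (b) is stochastic gradient descent with a single shot of the readout circuit of [1]. Its analysis is standard; compare [8]. The substance is (a), which shows that for $K\le N/\log N$ this simple method is optimal up to a constant factor. Amplitude estimation, partial readout and a fully coherent optimizer cannot improve on it. All proofs are in the Appendix.

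### B. Arbitrary Encodings of the Gradient

One might hope to do better by abandoning amplitude encoding. A *$b$-local device* receives a classical point $\lambda$, a classical instruction and a quantum input. It sees the restriction of $U$ to the ball of radius $\epsilon/L$ about $\lambda$, and it returns:

- $b$ qubits, produced by a channel that may depend in any measurable way on $\lambda$, the instruction and this restriction;
- the exact values of $b$ real linear functionals of the restriction, selected by the instruction.

The device keeps no state between calls. The algorithm may keep unlimited quantum memory.

**Theorem 2.** *Let $N,K\ge C$ and $b\ge1$, and let $q_0$ be supported in the ball of radius $\epsilon/L$ about the origin. Every successful algorithm that accesses the posterior only through a $b$-local device makes at least $c\lceil N/b\rceil K_*$ calls.*

Such a device can run the regression estimator of [1] with any sample size and any solver. A Gauss-Southwell step that reports an index and a coordinate in $O(\log N)$ bits is one call, so $\Omega(NK_*/\log N)$ such steps are needed.

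The theorem also holds when $q_0$ is the point mass at $0$, so that $f=U$. It then bounds ordinary smooth optimization from exact values, exact directional derivatives or compressed gradients. The restriction to classical query points matters, since Jordan's algorithm [7] extracts a whole gradient from precise function values queried in superposition.

### C. Convergence of the Quantum Gauss-Southwell Rule

Let $q_\lambda=\mathcal N(\lambda,F^{-1})$, so that $I_F=F$. We give the rule of [1] the exact natural gradient and exact amplitude estimation. At step $t$ it draws $i$ with probability $\bar g_i^2$ and sets $d_t=\bar g_i\mathbf e_i$, or $d_t=0$ if $g=0$. It then updates
$$Y_{t+1}=\omega Y_t+(1-\omega)d_t,\qquad\lambda_{t+1}=\lambda_t-\alpha_tY_{t+1}.$$
Here $Y_0=0$, $0\le\omega<1$, $1\ge\alpha_t\downarrow0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

The conditional mean of $d_t$ is the coordinatewise cube $\bar g^3$, which need not be a descent direction. Define
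$$\mu(F)=\min_{\|w\|=1}w^\top Fw^3,\qquad c_N=\min_{\|w\|=1}\frac{w^\top w^3}{\|w^3\|},\qquad\kappa_N=\frac{1+c_N}{1-c_N}.$$

**Theorem 3.** *Let $N\ge2$.*

*(a) If $\mu(F)>0$, then $\min_{t\le n}\mathbb E\|\nabla f(\lambda_t)\|\to0$ for every starting point and every proper posterior with Lipschitz $\nabla U$.*

*(b) If $\mu(F)<0$, there is a Gaussian posterior such that, for every $p<1$, some starting point gives $\|\lambda_t\|\to\infty$ with probability at least $p$.*

*(c) Every $F$ with condition number below $\kappa_N$ has $\mu(F)>0$. For every $\kappa>\kappa_N$, some $F$ with condition number $\kappa$ has $\mu(F)<0$. Moreover,*
$$N^{-1/4}\le c_N\le2(N-1)^{-1/4}.$$

Part (a) covers every diagonal $F$. With correlations and a million parameters, however, a condition number of $1.14$ already permits divergence.

### D. Comparison of Query Complexities

Table I places Theorems 1 and 2 beside the closest earlier bounds.

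**Table I.** Bounds for $C\le K\le N/\log N$. The last two rows use the hypotheses of the respective theorems.

| Information per call | Queries | Bound | Source |
|---|---|---|---|
| Whole gradient | superposed | $\Omega(K)$ | [3] |
| One exact function value | classical | $\Omega(NK)$ | Xia and Yuan, see [5] |
| Natural gradient state | superposed | $\Theta(NK)$ | Theorem 1 |
| $b$ qubits and $b$ linear functionals | classical, with quantum memory | $\Omega(NK/b)$ | Theorem 2 |

## IV. An Example: A Posterior with Hidden Keys

We modify the chain of Carmon *et al.* [2] so that each link has a *key* $u_j$ and a *progress direction* $v_j$. A query that has no appreciable overlap with $v_j,\dots,v_k$ exposes $v_j$ only if its component orthogonal to the earlier links has constant correlation with $u_j$. Until then, the potential is affine in $u_j$.

Let $u_1,v_1,\dots,u_k,v_k\in\mathbb R^N$ be orthonormal. Write $\mathcal H_j=(u_l,v_l)_{l<j}$, and let $P_j$ project onto the orthogonal complement of these vectors. Set
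$$y_j=\langle u_j,x\rangle,\qquad z_j=\langle v_j,x\rangle,\qquad r_j=\|P_jx\|,\qquad z_0=3 .$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Phi(t)=\int_{-\infty}^t\chi(4-|\tau|)\,d\tau$, so that $0\le\Phi\le8$, $\Phi'\ge0$, and $\Phi'=1$ on $[-3,3]$. For a constant $R\ge1$, define
$$
\begin{aligned}
A_j&=\chi(R+1-r_j)+\sum_{l\ge j}\chi(z_l-1),\qquad G_j=\chi(A_j),\\
W_j&=\chi(z_{j-1}-2)\,\big[\Phi(y_j)+\chi(y_j-2)\Phi(z_j)\big],\\
V(x)&=\frac{\|x\|^2}{12}-\Gamma(x)\sum_{j=1}^kG_jW_j,\qquad\Gamma(x)=\chi\Big(2-\frac{\|x\|}{R\sqrt k}\Big).
\end{aligned}
$$
The gate $G_j$ switches off link $j$ at long queries that have made no progress along $v_j,\dots,v_k$. The density proportional to $e^{-V}$ is a Gaussian prior times a bounded smooth likelihood.

**Lemma 1.** *There are absolute constants $R,\ell\ge1$ such that:*

*(a) $\nabla V$ is $\ell$-Lipschitz, and $-16k\le V(x)-\|x\|^2/12\le0$;*

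*(b) $\|\nabla V(x)\|\ge1/2$, unless $\|x\|<R\sqrt k$ and $z_l\ge3$ for all $l$.*

Call $x$ *$j$-bad* if either of the following holds:

- **(B1)** $\|x\|<2R\sqrt k+1$, and $z_l>1/2$ for some $l\ge j$.
- **(B2)** $r_j<R+2$ and $|y_j|>1$.

**Lemma 2.** *For each $1\le j\le k$ there are smooth functions $V_j^0,V_j^1$, determined by $\mathcal H_j$, such that $V_j=V_j^0+V_j^1y_j$ has the following properties.*

*(a) If $x$ is not $j$-bad, then $V=V_j$ on the ball of radius $1/2$ about $x$, and $\|\nabla V(x)\|\ge1/2$.*

*(b) For every $x$, $\nabla V_j(x)=p+Bu_j$, where $p$ and $B$ are determined by $x$ and $\mathcal H_j$, and $\|B\|\le C$.*

## V. Conclusion

In the setting of Theorem 1, the cost of readout and the number of iterations multiply. Any further saving must come from a cheaper state preparation, from richer access to the posterior, or from special structure in it. Our lower bounds count black-box calls and use posteriors that are not log-concave. They do not settle log-concave posteriors, wide variational families, or the range $K>N/\log N$.

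Our results add to the literature on quantum lower bounds for optimization. The replacement of an oracle by successive truncations follows Garg *et al.* [6] and Zhang and Li [3], where each link withstands one query. Here each link withstands $\Omega(N)$ queries. Lemma 3 below uses the polynomial method and dimension counting [11]. Its additional step is to bound the total degree over all calls, which handles the normalization of $g$ without a logarithmic loss. Recent quantum bounds for convex optimization [14] and for unstructured loss landscapes [13] concern other oracles.

The results also extend classical bounds. Xia and Yuan proved an $\Omega(NK)$ bound for randomized algorithms with exact function values, in the same range of dimensions. Peng, Tang and Jia [5], who report this result, ask whether it survives access to gradient projections. Theorem 2 shows that it survives exact directional derivatives. The compression bounds of Huang *et al.* [9] restrict the algorithm and use a worst-case compressor, whereas Theorem 2 lets the algorithm choose the encoding. Dorn *et al.* [10] use nested hidden directions to obtain a dimension-times-depth bound for convex problems with exact values. Our treatment of quantum messages is a form of the Nayak-Salzman bound [12].

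## Appendix

### Proof of Lemma 1

*Part (a).* The bounds on $V$ follow from $0\le W_j\le16$. The constants in the rest of this part do not depend on $R\ge1$.

The function $A_j$ is nonnegative and has Hessian of norm at most $C$. Indeed, the sum has a bounded diagonal Hessian in the coordinates $z_l$, and the radial term varies only where $r_j\ge1$. Hence $\|\nabla A_j\|^2\le CA_j$. The derivatives of $G_j$ vanish where $A_j\ge1$. It follows that $G_j$ and $G_jW_j$ have gradients and Hessians of norm at most $C$.

Write
$$W:=\sum_jG_jW_j=\sum_jW_j-\sum_j(1-G_j)W_j .$$
Terms $W_j$ of equal parity depend on disjoint coordinates. So $\sum_jW_j$ has gradient of norm at most $C\sqrt k$ and Hessian of norm at most $C$.

The term $(1-G_j)W_j$ is nonzero only if $z_{j-1}>2$ and $z_l<2$ for all $l\ge j$. Near a point at which no $z_l$ equals $2$, at most one $j$ qualifies. By continuity, $\|\nabla W\|\le C\sqrt k$ and $\|\nabla^2W\|\le C$ everywhere.

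Also $0\le W\le16k$, $\|\nabla\Gamma\|\le C/\sqrt k$ and $\|\nabla^2\Gamma\|\le C/k$. Thus, for an absolute constant $C_0$,
$$\|\nabla(G_jW_j)\|\le C_0,\qquad\|\nabla(\Gamma W)\|\le C_0\sqrt k,\qquad\|\nabla^2(\Gamma W)\|\le C_0 .$$
Take $\ell=C_0+1$ and $R=6(C_0+1)$.

*Part (b).* If $\|x\|\ge R\sqrt k$, then $\|\nabla V\|\ge\|x\|/6-C_0\sqrt k\ge1$.

Otherwise $\Gamma=1$ near $x$. Let $j$ be the least index with $z_j<3$, so that $\chi(z_{j-1}-2)=1$. For $l<j$ we have $G_l=1$ near $x$, and therefore $P_j\nabla(G_lW_l)=0$.

Suppose $G_j(x)<1$. Then $r_j>R$, and $z_l<2$ for all $l\ge j$. So $W_l=0$ near $x$ for $l>j$, and
$$\|P_j\nabla V\|\ge r_j/6-C_0\ge1 .$$

Suppose instead that $G_j(x)=1$. This is the maximum of $G_j$, so $\nabla G_j(x)=0$. For $l>j$, the term $G_lW_l$ is independent of $y_j$ and nondecreasing in $z_j$. Hence
$$\langle u_j,\nabla V\rangle\le\frac{y_j}6-\Phi'(y_j),\qquad\langle v_j,\nabla V\rangle\le\frac{z_j}6-\chi(y_j-2)\Phi'(z_j).$$
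For every $t<3$ we have $t/6-\Phi'(t)\le-1/2$. Apply the first inequality if $y_j<3$, and the second if $y_j\ge3$. ∎

### Proof of Lemma 2

For $l<j$, obtain $\tilde G_l$ from $G_l$ by deleting the terms involving $z_j,\dots,z_k$ from $A_l$. Set
$$
\begin{aligned}
V_j^1&=-\Gamma\,\chi(z_{j-1}-2)\,\chi\big(\chi(R+1-r_j)\big),\\
V_j^0&=\|x\|^2/12-\Gamma\sum_{l<j}\tilde G_lW_l+\Phi(0)V_j^1 .
\end{aligned}
$$

If $\|x\|\ge2R\sqrt k$, both $V$ and $V_j$ equal $\|x\|^2/12$.

Suppose next that $z_l\le1$ for all $l\ge j$. Then $G_l=\tilde G_l$ for $l<j$, $W_l=0$ for $l>j$, and $G_j=\chi(\chi(R+1-r_j))$. If $r_j\ge R+1$, then $G_j=0$. If $|y_j|\le2$, the bracket in $W_j$ equals $\Phi(0)+y_j$. In either case $V=V_j$.

Every point within distance $1/2$ of a point that is not $j$-bad falls under one of these cases. Together with Lemma 1(b), this proves (a).

For (b), note that
$$\nabla(V_j^1y_j)=V_j^1u_j+\langle u_j,P_jx\rangle\nabla V_j^1 .$$
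Both $V_j^1$ and its gradient are bounded by $C$, and both vanish when $\|P_jx\|>R+1$. ∎

### Proof of Theorem 1

*Scaling.* Take $k=\lfloor c_0K_*\rfloor$ for a small absolute constant $c_0$. For large $N$ and $K$ we have $1\le k\le N/4$. Set
$$s=8\ell\epsilon/L,\qquad U(\theta)=8\epsilon s\,V(\theta/s).$$
Then $\nabla U$ is $L$-Lipschitz. Since $\mathbb E\|\xi/s\|^2\le1$, Lemma 1(a) gives
$$f(0)-\inf f\le8\epsilon s\cdot17k=1088\,\ell k\epsilon^2/L\le\Delta .$$
So the posterior belongs to $\mathcal P(L,\Delta)$.

From now on we use the units of $V$. In these units $f(x)=\mathbb EV(x+\xi)$, $\sigma\sqrt N\le1/(8\ell)$, and success requires $\|\nabla f\|\le1/8$.

*The random instance.* Draw the orthonormal frame uniformly. We use Lévy's inequality [15]: if $u$ is uniform on the unit sphere of $\mathbb R^n$ and $\varphi$ is $1$-Lipschitz with median $m$, then
$$\Pr(|\varphi(u)-m|>t)\le2e^{-cnt^2}.$$

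Given $\mathcal H_j$, the key $u_j$ is uniform on the unit sphere of a space of dimension at least $N/2$. Given $(\mathcal H_j,u_j)$, the same holds for each $v_l$ with $l\ge j$. Hence, for every fixed $x$ and small enough $c_0$,
$$\Pr(\text{B1}\mid\mathcal H_j,u_j)\le2ke^{-cN/k}\le N^{-10},\qquad\Pr(\text{B2}\mid\mathcal H_j)\le2e^{-cN}.\tag{2}$$

For $g\ne0$, define the reflection
$$O[g]=I-(|0\rangle-|g\rangle)(\langle0|-\langle g|),$$
and let $O[0]=I$. We give the algorithm $O=\bigoplus_xO[\nabla f(x)]$, which satisfies (1) and is its own inverse. For a random vector $\psi$, write $\|\psi\|_2=(\mathbb E\|\psi\|^2)^{1/2}$.

The next lemma shows that one key withstands $\Omega(N)$ calls.

**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^n$, where $N/2\le n\le N$. For each label $x$, suppose that:*

- *$g_x(u)=p_x+B_xu$, with $\|B_x\|\le C$;*
- *$\|g_x(u)\|$ has a median $m_x\ge1/4$;*
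- *$E_x$ is a set of values of $u$ with probability at most $2e^{-cN}$.*

*Let $\Pi(u)$ project onto the labels $x$ with $u\in E_x$. There is $c'>0$, depending only on $c$ and $C$, such that the following holds for large $N$. Every state $\psi(u)$ obtained from a fixed state by fixed unitaries and at most $c'N$ possibly controlled calls to $\bigoplus_xO[g_x(u)]$ satisfies $\|\Pi\psi\|_2\le e^{-c'N}$.*

*Proof of Lemma 3.* **Step 1: expanding the oracle.** Put $w=g_x/m_x$ and $\delta=1-\|w\|^2$. Both are bounded by a constant on the whole sphere, uniformly in $x$. Enlarge $E_x$ to contain the event $|\|w\|-1|>1/10$. By Lévy's inequality, after decreasing $c$, we still have $\Pr(E_x)\le4e^{-cN}$.

Outside $E_x$ we have $|\delta|\le1/4$ and
$$O[g_x]=I-|0\rangle\langle0|+(1-\delta)^{-1/2}\big(w\langle0|+|0\rangle w^\top\big)-(1-\delta)^{-1}ww^\top .$$
Expand in powers of $\delta$. The Taylor coefficients of both scalar functions lie in $[0,1]$.

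Let $O^{(d)}$ be the direct sum over $x$ of the terms of order $\delta^d$. The identity block of a controlled call goes into $O^{(0)}$. Within this proof, let $O$ denote the oracle of the lemma. Then $O^{(d)}$ is a polynomial in $u$ of degree at most $2d+2$. For a constant $\Lambda\ge1$ and all $u$,
$$O(I-\Pi)=\sum_{d\ge0}O^{(d)}(I-\Pi),\quad\|O^{(d)}\|\le\Lambda^{d+1},\quad\|O^{(d)}(I-\Pi)\|\le\Lambda4^{-d}.\tag{3}$$

**Step 2: low-degree states.** Fix integers $Q\le D$. The polynomials of degree at most $4D$ on the sphere form a rotation-invariant space of dimension $M\le\binom{N+4D}{4D}$. For an orthonormal basis $(p_i)$ of this space, $\sum_i|p_i|^2$ is rotation invariant and so equals $M$. By Cauchy-Schwarz, every such polynomial satisfies $\sup|p|^2\le M\,\mathbb E|p|^2$.

Applying this to each amplitude of a vector-valued polynomial $\pi$ of degree at most $4D$ gives
$$\|\Pi\pi\|_2\le\eta\|\pi\|_2,\qquad\eta^2=4e^{-cN}\binom{N+4D}{4D}.\tag{4}$$

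**Step 3: removing the marked labels.** Write the computation as $\psi_t=S_tO\psi_{t-1}$ for $t\le Q$, with fixed unitaries $S_t$. Define $\phi_0=\psi_0$ and $\phi_t=S_tO(I-\Pi)\phi_{t-1}$. By unitarity, $\|\psi_t-\phi_t\|\le\sum_{i<t}\|\Pi\phi_i\|$. Therefore
$$\|\Pi\psi_t\|_2\le\sum_{i\le t}\|\Pi\phi_i\|_2 .\tag{5}$$

By (3), $\phi_t=\sum_{\mathbf d}\phi_t^{\mathbf d}$, where $\mathbf d=(d_1,\dots,d_t)$ ranges over tuples of nonnegative integers and
$$\phi_0^{\mathbf d}=\psi_0,\qquad\phi_i^{\mathbf d}=S_iO^{(d_i)}(I-\Pi)\phi_{i-1}^{\mathbf d}.$$
The terms with $|\mathbf d|:=\sum_id_i>D$ have total norm at most
$$\Lambda^t\sum_{|\mathbf d|>D}4^{-|\mathbf d|}\le\Lambda^t2^{-D}\sum_{\mathbf d}2^{-|\mathbf d|}\le(2\Lambda)^Q2^{-D}.$$

**Step 4: the remaining terms.** Fix $\mathbf d$ with $|\mathbf d|\le D$. Let $\pi_0=\psi_0$ and $\pi_i=S_iO^{(d_i)}\pi_{i-1}$. Each $\pi_i$ is a polynomial of degree at most $2D+2Q\le4D$, with norm at most $a_i=\Lambda^{d_1+\dots+d_i+i}$. Moreover,
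$$\pi_i-\phi_i^{\mathbf d}=S_iO^{(d_i)}\big[\Pi\pi_{i-1}+(I-\Pi)(\pi_{i-1}-\phi_{i-1}^{\mathbf d})\big].$$
By (4) and induction, $\|\pi_i-\phi_i^{\mathbf d}\|_2\le i\eta a_i$. Using (4) once more gives $\|\Pi\phi_t^{\mathbf d}\|_2\le(Q+1)\eta\Lambda^{2D}$.

There are at most $2^{D+Q}\le2^{2D}$ such tuples, so
$$\|\Pi\phi_t\|_2\le(2\Lambda)^Q2^{-D}+(Q+1)(2\Lambda)^{2D}\eta .$$
Take $D=\lfloor c_1N\rfloor$, with $c_1$ so small that the second term is $e^{-\Omega(N)}$ for every $Q\le D$. Then take $Q=\lfloor c_2N\rfloor$, with $c_2\le c_1$ so small that the first term is $e^{-\Omega(N)}$. The lemma follows from (5). ∎

*Truncated oracles.* Let $\bar\xi=\xi\,\mathbf 1\{\|\xi\|\le1/(4\ell)\}$. The Gaussian tail bound gives $\Pr(\bar\xi\ne\xi)\le e^{-N/2}$. By Cauchy-Schwarz, $\ell\,\mathbb E\|\xi-\bar\xi\|\le e^{-N/4}/8$. Define
$$g^{(j)}(x)=\mathbb E_\xi\nabla V_j(x+\bar\xi),\qquad O_j=\bigoplus_xO[g^{(j)}(x)].$$
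The oracle $O_j$ depends only on $(\mathcal H_j,u_j)$.

If $x$ is not $j$-bad, Lemma 2(a) gives $g^{(j)}(x)=\mathbb E_\xi\nabla V(x+\bar\xi)$. Hence
$$\|g^{(j)}(x)\|\ge\tfrac14,\qquad\|\nabla f(x)-g^{(j)}(x)\|\le\tfrac18e^{-N/4},\qquad\|\nabla f(x)\|>\tfrac18 .\tag{6}$$
At such a point the two normalized vectors differ by at most $e^{-N/4}$, and their reflections differ by at most $3e^{-N/4}$. Let $\Pi_j$ project onto the $j$-bad labels. For every unit vector $\psi$,
$$\|(O-O_j)\psi\|\le2\|\Pi_j\psi\|+3e^{-N/4}.\tag{7}$$

Given $\mathcal H_j$, Lemma 3 applies to $O_j$, with $u=u_j$ and with $E_x$ the event (B2). The affine form comes from Lemma 2(b), and the probability bound comes from (2). The median is at least $1/4$ by (6), because (2) shows that $x$ is $j$-bad with probability less than $1/2$.

*The hybrid argument.* Let $Q=\lfloor c'N\rfloor$, where we may take $c'\le1$. Suppose the algorithm makes $T<kQ\le N^2$ calls. Defer its measurements, and place its output in the label register.

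Consider the run in which call $t+1$ uses $O_{j(t)}$, where $j(t)=\lfloor t/Q\rfloor+1$. Let $\psi_t$ be its state just before that call, and let $\psi_T$ be its final state.

With $j=j(t)$, the state $\psi_t$ depends only on $(\mathcal H_j,u_j)$. It depends on $u_j$ through fewer than $Q$ calls. Using (2) for (B1) and Lemma 3 for (B2), we obtain
$$\|\Pi_{j(t)}\psi_t\|_2\le N^{-5}+e^{-c'N},\qquad0\le t\le T .$$

Summing (7) over the calls shows that the true final state is within $O(N^{-3})$ of $\psi_T$ in the norm $\|\cdot\|_2$. The true output is therefore $j(T)$-bad with probability $O(N^{-6})$, on average over the frame. By (6), every other output fails. So the algorithm does not succeed, which proves (a).

*The upper bound.* We return to the original units. As in [1], one controlled call prepares $(|0\rangle|g\rangle+|1\rangle|\mathrm{unif}\rangle)/\sqrt2$. Measure the first qubit in the Hadamard basis and the second register in the computational basis. The outcome $(\pm,i)$ has probability $(\bar g_i\pm N^{-1/2})^2/4$.

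Set $d=\pm\sqrt N\,\mathbf e_i$, or $d=0$ if $i=0$. Then $\mathbb E\langle\nabla f,d\rangle=\|\nabla f\|$ and $\|d\|^2\le N$. Run $\lambda_{t+1}=\lambda_t-\alpha d$ from $\lambda_0=0$. Smoothness gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\lambda_t)\|\le\frac\Delta{\alpha T}+\frac{L\alpha N}2 .$$
For $\alpha=\sqrt{2\Delta/(LNT)}$ and $T\ge18NK$, the right side is at most $\epsilon/3$. Output a uniformly random iterate and apply Markov's inequality. ∎

### Proof of Theorem 2

Use the same random instance and scaling. In the units of $V$, the device sees a ball of radius $1/(8\ell)$, and $\|\xi\|\le1/(8\ell)$. By Lemma 2(a), at a point that is not $j$-bad, the device acts identically on $V$ and $V_j$, and $\|\nabla f\|>1/8$. If necessary, extend the channel arbitrarily to restrictions of $V_j$ at the other points.

Let $Q=1+\lfloor c_3N/b\rfloor$ for a small constant $c_3$, and suppose there are $T<kQ\le N^2$ calls. Treat the output as query $T+1$. Consider the run that answers call $t+1$ from $V_{j(t)}$, with $j(t)=\lfloor t/Q\rfloor+1$. It agrees with the true run until some query $t+1$ is $j(t)$-bad. By (2), each query satisfies (B1) with probability at most $N^{-10}$.

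To bound (B2), fix a query $x$ with $j(t)=j$, and condition on $\mathcal H_j$. The earlier replies that depend on $u_j$ contain $m\le c_3N$ qubits and $m$ real numbers. Each of these numbers is an affine function of $u_j$ whose coefficients are determined by $\mathcal H_j$ and the corresponding query.

First remove the qubits. Let $\varrho$ be a positive operator on the memory and a $b$-qubit reply. Averaging over the $4^b$ Pauli conjugations of the reply shows that
$$\varrho\preceq4^b\,\big(\operatorname{tr}_{\rm reply}\varrho\big)\otimes I/2^b .$$
Later operations preserve this order. So, for each $u_j$, the probability of (B2) is at most $4^m$ times its probability when all these qubits are replaced by maximally mixed ones.

After this replacement, $x$ depends on $u_j$ only through $m$ adaptive linear measurements. Orthonormalize their directions within the range of $P_j$, replacing any redundant direction by a new one. Append $P_jx$ in the same way as direction $m+1$.

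At each step, the unmeasured component of $u_j$ is conditionally uniform on a sphere in the orthogonal complement of the measured directions. Hence the norm $\zeta$ of the projection of $u_j$ onto these $m+1$ directions has the same law as for a fixed subspace. In particular, its median is at most $2\sqrt{(m+1)/N}$.

The event (B2) forces $\zeta>1/(R+2)$. For all sufficiently small $c_3$, Lévy's inequality bounds this probability by $2e^{-cN}$, with $c$ independent of $c_3$. Decreasing $c_3$ further makes $4^m\cdot2e^{-cN}$ exponentially small in $N$.

A union bound over the $T+1\le N^2$ queries shows that the average success probability is $o(1)$. So a successful algorithm needs $T\ge kQ\ge c\lceil N/b\rceil K_*$. ∎

### Proof of Theorem 3

We first remove the momentum. Put $m=1/(1-\omega)$ and
$$\beta_s=(1-\omega)\sum_{t\ge s}\alpha_t\omega^{t-s}\in[(1-\omega)\alpha_s,\ \alpha_s],\qquad\tilde\lambda_n=\lambda_0-\sum_{s<n}\beta_sd_s .$$
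The iterate $\lambda_n$ is given by the same formula, with the sum defining $\beta_s$ restricted to $t<n$. Let $\Sigma_n=\sum_{s<n}\beta_s$, so that $\Sigma_n\to\infty$. Since $\|d_s\|\le1$,
$$\|\lambda_n-\tilde\lambda_n\|\le m\alpha_n,\qquad\|\lambda_n\|\le\|\lambda_0\|+\Sigma_n .\tag{8}$$

*Part (a).* When $g\ne0$, we have
$$\langle\nabla f,\bar g^3\rangle=\|g\|\,\bar g^\top F\bar g^3\ge\mu(F)\|\nabla f\|/\|F\|.$$
Smoothness and (8) then give
$$\mathbb Ef(\tilde\lambda_{t+1})\le\mathbb Ef(\tilde\lambda_t)-\frac{\mu(F)}{\|F\|}\beta_t\,\mathbb E\|\nabla f(\lambda_t)\|+L\big(m+\tfrac12\big)\alpha_t^2 .$$
The function $f$ is bounded below because the posterior is proper. Hence $\sum_t\beta_t\,\mathbb E\|\nabla f(\lambda_t)\|<\infty$, and the claim follows from $\Sigma_n\to\infty$.

*Part (b).* Choose a unit vector $w$ with $w^\top Fw^3<0$. Put $a=Fw/\|Fw\|$ and write $\langle a,w^3\rangle=-2\gamma$, so that $0<\gamma\le1/2$. Take the centered Gaussian posterior with precision $aa^\top+\tau I$. Then
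$$g=\langle a,\lambda\rangle\,w/\|Fw\|+\tau F^{-1}\lambda .$$

On the cone $\mathcal C=\{\lambda\ne0:\langle a,\lambda\rangle\ge\gamma\|\lambda\|\}$, we have $\bar g\to w$ uniformly as $\tau\to0$. Fix $\tau>0$ such that $\langle a,\bar g^3\rangle\le-\gamma$ throughout $\mathcal C$.

Start at $\lambda_0=ra$ with $r\ge4m$. The martingale
$$X_n=\sum_{s<n}\beta_s\big\langle a,\ d_s-\mathbb E(d_s\mid\text{past})\big\rangle$$
has $\mathbb EX_n^2\le\sum_t\alpha_t^2$. By Kolmogorov's inequality, $\sup_n|X_n|\le r/4$ with probability at least $1-16r^{-2}\sum_t\alpha_t^2$. This is at least $p$ for large $r$.

On this event, if $\lambda_0,\dots,\lambda_{n-1}\in\mathcal C$, then (8) gives
$$\langle a,\lambda_n\rangle\ge r+\gamma\Sigma_n-r/4-m\ge\gamma(r+\Sigma_n)\ge\gamma\|\lambda_n\| .$$
By induction the iterates remain in $\mathcal C$, and $\langle a,\lambda_n\rangle\to\infty$.

*Part (c).* The argument is that of Wielandt's inequality. For a condition number $\kappa$, put $\vartheta=(\kappa-1)/(\kappa+1)$. After rescaling, $F=I+S$ with $\|S\|=\vartheta$. For every unit vector $w$,
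$$w^\top Fw^3\ge(c_N-\vartheta)\|w^3\|,$$
which is positive if $\kappa<\kappa_N$.

Conversely, let $w$ attain $c_N$, and let $J$ be the Householder reflection with $Jw=-w^3/\|w^3\|$. Then $F=I+\vartheta J$ has condition number $\kappa$ and attains equality in the last display. So $\mu(F)<0$ if $\kappa>\kappa_N$.

Finally, in terms of $\ell_p$ norms, the cosine of the angle between $w$ and $w^3$ is
$$\frac{\|w\|_{\ell_4}^4}{\|w\|\,\|w\|_{\ell_6}^3}\ge\frac{\|w\|_{\ell_4}}{\|w\|}\ge N^{-1/4}.$$
For $w=(1,t,\dots,t)$ with $t=(N-1)^{-1/4}$, this cosine is at most $2(N-1)^{-1/4}$. ∎

## References

[1] A. Lopatnikova and M.-N. Tran, Quantum speedup of natural gradient for variational Bayes, arXiv:2106.05807.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, arXiv:1710.11606.

[3] C. Zhang and T. Li, Quantum lower bounds for finding stationary points of nonconvex functions, ICML (2023), arXiv:2212.03906.

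[4] J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini, Quantum tomography using state-preparation unitaries, SODA (2023).

[5] Y. Peng, Z. Tang, and W. Jia, Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace, arXiv:2610.27550. The result of Xia and Yuan (2026) is cited as stated there.

[6] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, ITCS (2021).

[7] S. P. Jordan, Fast quantum algorithm for numerical gradient estimation, Phys. Rev. Lett. **95**, 050501 (2005).

[8] R. Sweke *et al.*, Stochastic gradient descent for hybrid quantum-classical optimization, Quantum **4**, 314 (2020).

[9] X. Huang, Y. Chen, W. Yin, and K. Yuan, Lower bounds and nearly optimal algorithms in distributed learning with communication compression, NeurIPS (2022).

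[10] Y. Dorn *et al.*, Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345.

[11] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM **48**, 778 (2001); E. Farhi, J. Goldstone, S. Gutmann, and M. Sipser, Bound on the number of functions that can be distinguished with $k$ quantum queries, Phys. Rev. A **60**, 4331 (1999).

[12] A. Nayak and J. Salzman, Limits on the ability of quantum states to convey classical messages, J. ACM **53**, 184 (2006).

[13] A. Wesołowski, J. Eisert, and L. Pira, Speed limits for coherent quantum learning, arXiv:2612.15679.

[14] B. Augustino *et al.*, Near-optimal quantum lower bounds for convex optimization via Fourier rank, arXiv:2609.09035; A. M. Childs, Quantum lower bounds for convex optimization and real matrix-vector query problems, arXiv:2609.05679.

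[15] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
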